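# THE CRITICAL DIMENSION FOR BOOTSTRAPPING BURES–WASSERSTEIN BARYCENTERS

Claude

*Autonomous unpublished manuscript*

Inference on the entries or the spectrum of a Bures–Wasserstein barycenter is often needed when the dimension $d$ exceeds the sample size $n$. This paper determines when it is possible. For each bound $K$ on the conditioning of the data we identify an exponent $\alpha_*(K)\in[0,1/2)$ such that the critical sample size is $n=d^{2\alpha_*(K)+o(1)}$. Above it, the multiplier bootstrap is valid in the operator norm. Below it, no method can consistently estimate even one entry of the barycenter. If $K<7+4\sqrt3$, the bootstrap is valid in the operator norm and entrywise in dimension $\exp(n^c)$, without any sparsity. The same holds for every fixed $K$ in block models with a bounded number of communities.

*MSC2020 subject classifications:* Primary 62F40; secondary 62C20, 62R20.

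*Keywords and phrases:* Bures–Wasserstein barycenter, multiplier bootstrap, operator norm, minimax rate, random graphs.

## 1. Introduction

Write $\mathbb H(d)$ for the Hermitian $d\times d$ matrices and $\mathbb H_{++}(d)$ for the positive definite ones. The Bures–Wasserstein distance [Bhatia et al., 2019] is given by
$$d_{\rm B}^2(Q,S)=\operatorname{tr}Q+\operatorname{tr}S-2\operatorname{tr}(Q^{1/2}SQ^{1/2})^{1/2}.$$
Let $S,S_1,\dots,S_n$ be i.i.d. with law $P$ on $\mathbb H_{++}(d)$, and let $\mathbb E\operatorname{tr}S<\infty$. Given weights $u_i\ge0$, the population, empirical and reweighted barycenters $Q_*$, $Q_n$, $Q_u$ minimize, respectively,
$$\mathbb E\,d_{\rm B}^2(Q,S),\qquad \sum_i d_{\rm B}^2(Q,S_i),\qquad \sum_i u_i\,d_{\rm B}^2(Q,S_i).$$
If all weights vanish we put $Q_u=Q_n$.

Let $T_Q^S$ be the positive definite solution of $TQT=S$. The barycenter of any such law is the unique $Q\in\mathbb H_{++}(d)$ with $\mathbb E\,T_Q^S=I$; see Agueh and Carlier [2011] and Theorem 2.1 by Kroshnin et al. [2021a]. Equivalently,
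$$Q_*=\mathbb E\,G,\qquad G\stackrel{\rm def}{=}(Q_*^{1/2}SQ_*^{1/2})^{1/2}.\tag{1.1}$$

We study the class
$$\mathcal P(d,K)\stackrel{\rm def}{=}\{P:\ I\preccurlyeq G\preccurlyeq KI\ \text{ a.s.}\}.$$
The lower bound $I$ only fixes the scale. The class contains every law supported on $\{I\preccurlyeq S\preccurlyeq KI\}$. Indeed, for such a law $Q_*^{1/2}\preccurlyeq G\preccurlyeq \sqrt K\,Q_*^{1/2}$, and (1.1) gives $I\preccurlyeq Q_*\preccurlyeq KI$.

### 1.1. Motivation and goals

Kroshnin, Spokoiny and Suvorikova [2021b] proposed the multiplier bootstrap for $Q_n$, with brain connectomes as the intended application. They validated it for balls in $d_{\rm B}$ and in the Frobenius norm, under weak assumptions on $P$. Their error bound contains a term of order at least $d^2/\sqrt n$. However, a connectome study usually has more nodes than subjects, and its questions concern particular edges, cuts and eigenvalues. These call for entrywise and operator-norm confidence sets with $d\gg n$. Our goal is to find how large $d$ can be, for the bootstrap and for any other method.

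The dimension-free rates of Le Gouic et al. [2023] are stated in $d_{\rm B}$. On $\mathcal P(d,K)$, bounds of this kind control one entry only up to $\sqrt{d/n}$. Santoro and Panaretos [2023] prove limit theorems for a fixed law of trace-class operators. Kim et al. [2026] argue that invertibility of the Hessian of the barycenter problem passes from Hilbert–Schmidt operators to all bounded operators. We do not use this claim, and our results exclude a dimension-free bound of that kind on $\mathcal P(d,K)$ for large $K$.

Much more is known for sums of independent terms. Chernozhukov et al. [2013, 2017] bootstrap maxima in exponential dimension. Lopes et al. [2023] bootstrap the operator-norm error of a sample covariance. Brailovskaya and van Handel [2024] compare the spectrum of a sum of random matrices with that of its Gaussian model. A barycenter, in contrast, solves a nonlinear equation in $d^2$ unknowns, and it is this equation that creates the critical dimension.

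### 1.2. Theoretical contribution

Section 2 defines the exponent $\alpha_*(K)$ by a deterministic variational formula. It satisfies
$$\alpha_*(K)=0\iff K\le K_c\stackrel{\rm def}{=}7+4\sqrt3,\qquad \tfrac12-\alpha_*(K)\asymp K^{-1/2}.$$
The main results are the following.

* **Bootstrap validity** (Theorem 4.1). For any $\alpha\in(\alpha_*(K),1/2]$, the multiplier bootstrap is valid in the operator norm once $n\gg d^{2\alpha}\ln^4(nd)$. If $K<K_c$ one may take $\alpha=0$.
* **Optimality** (Theorem 5.1). For every $K>K_c$, the minimax rate over $\mathcal P(d,K)$ is $\min\{1,d^{\alpha_*(K)+o(1)}/\sqrt n\}$, both in the operator norm and for a single entry. So, up to a factor $d^{o(1)}$ in the sample size, the bootstrap works whenever the barycenter can be estimated at all.
* **Individual laws** (Theorem 4.1 and Section 6). For every $K$, it suffices that $n$ exceed a polynomial in $\ln d$ and in one norm of the inverse *population* Hessian. This norm is bounded in block models with a bounded number of communities.

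For the operator norm, validity means closeness in the Lévy distance, which yields a ratio-consistent radius. For entrywise bands in exponential dimension we obtain asymptotically exact coverage. We do not have a closed form for $\alpha_*(K)$ above $K_c$, and we have not optimized the rate of the bootstrap approximation.

### 1.3. Proofs in a nutshell

The Hessian of the barycenter problem is an average of explicit Schur multipliers. Invertibility does not survive averaging, but accretivity in the sense of Lumer and Phillips [1961] does. The number $1/\alpha_*(K)$ is the supremum of those $p$ for which these multipliers are uniformly accretive in the Schatten $p$-norm. Working in that norm, we linearize $Q_n$ and $Q_u$ at the cost of a factor $d^{1/p}$. A Lindeberg argument then treats the linear terms.

For the converse, we show that *any* failure of accretivity can be turned into a statistical obstruction. Rescaled copies of one offending matrix are arranged in layers of geometrically growing size. An undetectable perturbation of the last layers is then amplified to a constant in the first ones. The classical dependence of the $\ell^p$-spectrum of a tree on $p$ [Figà-Talamanca and Picardello, 1983] is the model for this construction.

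## 2. On stability of Bures–Wasserstein barycenters

We write $\|\cdot\|_p$ for the Schatten norm and $\|\cdot\|=\|\cdot\|_\infty$ for the operator norm.

**An integral representation.** Let $I\preccurlyeq G\preccurlyeq KI$ and $R_\tau=(I+\tau^2G^{-2})^{-1}$. Define
$$\Phi_G(X)=\frac2\pi\int_0^\infty(R_\tau^{-1}+X)^{-1}d\tau,\qquad \boldsymbol H_GX=\frac2\pi\int_0^\infty R_\tau XR_\tau\,d\tau.$$

**Lemma 2.1** (Expansion of transport maps). *Let $G=(Q_0^{1/2}SQ_0^{1/2})^{1/2}$ satisfy $I\preccurlyeq G\preccurlyeq KI$. Let $Q=Q_0^{1/2}(I+X)Q_0^{1/2}$, with $X\in\mathbb H(d)$ and $\|X\|\le1/2$. Then*
$$Q_0^{1/2}T_Q^SQ_0^{1/2}=\Phi_G(X)=G-\boldsymbol H_GX+E_G(X),\qquad \|E_G(X)\|_p\le K\|X\|\,\|X\|_p.$$
*The map $\boldsymbol H_G$ has norm at most $K/2$ in every Schatten norm. In an eigenbasis of $G$ it multiplies the $(j,k)$ entry by $g_jg_k/(g_j+g_k)$, where the $g_j$ are the eigenvalues.*

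*Proof.* The matrices $Q_0^{1/2}T_Q^SQ_0^{1/2}$ and $G(G(I+X)G)^{-1/2}G$ are both positive definite solutions of $Y(I+X)Y=G^2$, so they coincide. The formula $M^{-1/2}=\frac2\pi\int_0^\infty(M+\tau^2I)^{-1}d\tau$ identifies the second with $\Phi_G(X)$. Next,
$$(R_\tau^{-1}+X)^{-1}=R_\tau-R_\tau XR_\tau+R_\tau X(R_\tau^{-1}+X)^{-1}XR_\tau.$$
The bounds follow from $\|(R_\tau^{-1}+X)^{-1}\|\le2$ and $\frac2\pi\int\|R_\tau\|^2d\tau\le K/2$. The last claim is a scalar integral. □

**The critical exponent.** For a $J\times J$ matrix $G$ define
$$W(G)_{jk}=\langle e_j,\boldsymbol H_G(e_ke_k^*)e_j\rangle=\frac2\pi\int_0^\infty|(R_\tau)_{jk}|^2d\tau.$$
The matrix $W(G)$ is symmetric and positive definite. Its entries are non-negative and its row sums are $G_{jj}/2$. For $\alpha\in[0,1/2]$ put $p=1/\alpha$, let $p'$ be the conjugate exponent, and set
$$\omega(\alpha,K)\stackrel{\rm def}{=}\inf\,\langle y,W(G)h\rangle,\qquad \alpha_*(K)\stackrel{\rm def}{=}\inf\{\alpha:\omega(\alpha,K)>0\}.\tag{2.1}$$
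The first infimum is over all $J\ge1$, all $I\preccurlyeq G\preccurlyeq KI$, and all $h,y\in\mathbb R^J$ with $\|h\|_p=\|y\|_{p'}=\langle y,h\rangle=1$. For finite $p$ this forces $y_j=h_j^{\langle p-1\rangle}$, where $x^{\langle a\rangle}=|x|^a\operatorname{sgn}x$. Taking $G=I$ shows that $\omega\le1/2$. We call $\alpha$ *admissible* if $\omega(\alpha,K)>0$.

**Lemma 2.2** (Properties of $\alpha_*$).

1. *The function $\omega(\cdot,K)$ is positive on $(\alpha_*,1/2]$ and negative on $[0,\alpha_*)$. Moreover, $\omega(1/2,K)=1/2$.*
2. *We have $\alpha_*(K)=0$ if and only if $K\le K_c$. If $K<K_c$, then $\alpha=0$ is admissible.*
3. *With an absolute constant $C$, we have $\frac12K^{-1/2}\le\frac12-\alpha_*(K)\le CK^{-1/2}$.*

The proof is in Appendix A.

**Deviation of a weighted barycenter.** Fix $Q_0$ such that all $G_i=(Q_0^{1/2}S_iQ_0^{1/2})^{1/2}$ lie between $I$ and $KI$. Let $w_i\ge0$ be weights with average $\bar w>0$, and let $Q_w$ be the corresponding barycenter. Put
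$$X_w=Q_0^{-1/2}Q_wQ_0^{-1/2}-I,\qquad Y_w=\frac1n\sum_iw_i(G_i-Q_0),\qquad \boldsymbol\xi_w=\frac1n\sum_iw_i\boldsymbol H_{G_i}.$$

**Lemma 2.3** (Stability in Schatten norms). *Let $\alpha=1/p$ be admissible and write $\omega=\omega(\alpha,K)$. If $\|Y_w\|_p\le\bar w\omega^2/(4K)$, then $\|X_w\|_p\le2\|Y_w\|_p/(\bar w\omega)$, and for every $B\in\mathbb H(d)$*
$$\|X_w-B\|_p\le\frac K\omega\|X_w\|_p\|X_w\|+\frac{\|Y_w-\boldsymbol\xi_wB\|_p}{\bar w\omega}.\tag{2.2}$$

*Proof.* Take a Hermitian $X$ with $\|X\|_p=1$, write $X=\operatorname{diag}h$ in an eigenbasis, and choose $y$ as in (2.1). Then $\operatorname{tr}(\operatorname{diag}(y)\boldsymbol H_GX)\ge\omega$ for all $I\preccurlyeq G\preccurlyeq KI$ simultaneously. By Hölder's inequality, every average $\overline{\boldsymbol H}$ of such maps $\boldsymbol H_G$ satisfies
$$\|\overline{\boldsymbol H}X\|_p\ge\omega\|X\|_p,\qquad X\in\mathbb H(d).\tag{2.3}$$
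By Lemma 2.1, the barycenter equation reads
$$X=\boldsymbol\xi_w^{-1}\Big(Y_w+\frac1n\sum_iw_iE_{G_i}(X)\Big).$$
Let $r=2\|Y_w\|_p/(\bar w\omega)\le\omega/(2K)$. On the ball $\|X\|_p\le r$ the right side has norm at most $r/2+Kr^2/\omega\le r$. Brouwer's theorem gives a solution in this ball, and by uniqueness it is $X_w$. Subtracting $B$ from both sides and using (2.3) gives (2.2). □

## 3. Gaussian approximation

From now on $P\in\mathcal P(d,K)$ and $Q_0=Q_*$. The weights $u_i\ge0$ are i.i.d. and independent of the sample, with
$$\mathbb E u_i=\operatorname{Var}u_i=1,\qquad\|u_i\|_{\psi_1}\le\nu_u.$$
This covers exponential, Poisson and $2\,\mathrm{Be}(1/2)$ weights. Define
$$\boldsymbol\xi=\mathbb E\boldsymbol H_G,\qquad\psi_i=\boldsymbol\xi^{-1}(G_i-Q_*),\qquad\varphi_i=Q_*^{1/2}\psi_iQ_*^{1/2},$$
$$\sigma^2=\|\mathbb E\varphi_1^2\|,\qquad s=1+\sigma,\qquad\Lambda=\max\Big\{1,\ \sup_{X\in\mathbb H(d),\,\|X\|\le1}\|\boldsymbol\xi^{-1}X\|\Big\}.$$
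Let $Z$ be a centred Gaussian matrix with the covariance of $\varphi_1$. The objects $\boldsymbol\xi$ and $Z$ are those of Kroshnin et al. [2021b].

The error is measured by one of the seminorms
$$N(X)=\|X\|\qquad\text{or}\qquad N(X)=\max_{j\le m}|\operatorname{tr}(A_jX)|,\quad A_j\in\mathbb H(d),\ \|A_j\|_1\le1.\tag{3.1}$$
In the first case put $m=1$. Set $\ell=\ln(2ndm)$. All results hold with either of the following choices of the small parameter $\eta$:
$$\eta=\frac{d^\alpha\ell^2}{\sqrt n}\quad\text{with $\alpha$ admissible},\tag{A}$$
$$\eta=\frac{\Lambda^3\ell^4}{\sqrt n}.\tag{B}$$
Let $\varepsilon=\eta^{1/4}$. The constants $c,C>0$ depend only on $K$, on $\nu_u$ and, in case (A), on $\alpha$. By (2.3) in case (A), and by the definition of $\Lambda$ in case (B),
$$\|\psi_i\|+\|\varphi_i\|\le C\eta\sqrt n/\ell^2\qquad\text{a.s.}\tag{3.2}$$

### 3.1. Key lemma for linearization

**Lemma 3.1** (Linearization in both worlds). *Let $\eta\le c$. With joint probability at least $1-C/n$,*
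$$\Big\|\sqrt n(Q_u-Q_*)-\frac1{\sqrt n}\sum_iu_i\varphi_i\Big\|\le Cs\eta.$$
*The same holds with $u_i\equiv1$, that is, for $Q_n$.*

The proof is in Appendix B. In case (A) the remainder is small relative to the scale $s$ of the given law, which can be far below the worst-case scale $d^\alpha$.

### 3.2. Smoothing the largest eigenvalue

We use the smooth maximum of Chatterjee [2005] and Chernozhukov et al. [2013], in a matrix form. Fix a smooth non-increasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\beta=\ell/\varepsilon$. For a Hermitian matrix $A$ of size at most $e^\ell$ define
$$f_z(A)=\chi\Big(\frac{\ln\operatorname{tr}e^{\beta A}-\beta z}{\ell}\Big).$$
Then
$$\mathbf 1\{\lambda_{\max}(A)\le z\}\le f_z(A)\le\mathbf 1\{\lambda_{\max}(A)\le z+2\varepsilon\}.\tag{3.3}$$

**Lemma 3.2** (Taylor expansion). *Let $\ell\ge1$. For Hermitian $A,X$ put $\varrho=e^{\beta A}/\operatorname{tr}e^{\beta A}$, $b=\beta\|X\|$ and $v=\beta^2\operatorname{tr}(\varrho X^2)$. There are a linear form $F_1$ and a quadratic form $F_2$, depending on $A$ and $z$, such that*
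$$|F_2(X)|\le\frac{Cv}\ell,\qquad|f_z(A+X)-f_z(A)-F_1(X)-F_2(X)|\le\frac{Cbve^{Cb}}\ell.$$

The proof is in Appendix C.

### 3.3. The real world and the bootstrap world

Write $\mathcal L$ for a law and $\mathcal L_u$ for a conditional law given the sample. The Lévy distance $\pi$ between distribution functions $F,F'$ is the infimum of $\delta>0$ such that $F(z-\delta)-\delta\le F'(z)\le F(z+\delta)+\delta$ for all $z$.

**Lemma 3.3** (Linear terms). *Let $\eta\le c$. The law of $N(\sum_i\varphi_i)/(s\sqrt n)$ is within Lévy distance $C\varepsilon$ of $\mathcal L(N(Z)/s)$. With probability at least $1-C\varepsilon$, so is the conditional law of $N(\sum_i(u_i-1)\varphi_i)/(s\sqrt n)$.*

*Proof.* In the two cases of (3.1), put $\boldsymbol LX=X\oplus(-X)$ and $\boldsymbol LX=\operatorname{diag}(\pm\operatorname{tr}(A_jX))_{j\le m}$, respectively. Then $N(X)=\lambda_{\max}(\boldsymbol LX)$. Let $V_i=\boldsymbol L\varphi_i/(s\sqrt n)$. By (3.2) and the inequality $(\operatorname{tr}A_j\varphi)^2\le\operatorname{tr}(|A_j|\varphi^2)$,
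$$\beta\|V_i\|\le C\varepsilon^3/\ell,\qquad\|\mathbb EV_i^2\|\le1/n.$$

*Unconditional comparison.* The matrices $V_i$ and $(u_i-1)V_i$ have the same first two moments. Exchange them one at a time and apply Lemma 3.2, where $A$ is the sum of the other terms. Since $\varrho$ is independent of the exchanged term and $u_i$ is sub-exponential, each step costs at most
$$C\cdot\frac{\varepsilon^3}{\ell}\cdot\frac{\beta^2}{n}\cdot\frac1\ell=\frac{C\varepsilon}n.$$
Hence $\mathbb Ef_z(\sum V_i)$ and $\mathbb Ef_z(\sum(u_i-1)V_i)$ differ by at most $C\varepsilon$.

For $k\ge n$, the same argument compares the normalized sum of $k$ copies of $\varphi_1$ with that of $2k$ copies. Each term is replaced by a normalized sum of two, at total cost $C\varepsilon\sqrt{n/k}$. Sum over $k=n,2n,4n,\dots$ and use the central limit theorem in the fixed dimension $d$. This gives
$$\sup_z\Big|\mathbb Ef_z\Big(\sum_iV_i\Big)-\mathbb Ef_z(\boldsymbol LZ/s)\Big|\le C\varepsilon.$$

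*Concentration of the conditional law.* Let $\Psi(z)=\mathbb E_uf_z(\sum_i(u_i-1)V_i)$, and let $\Psi_i(z)$ be the same quantity without the $i$-th term. Since $\mathbb E(u_i-1)=0$, Lemma 3.2 yields
$$|\Psi(z)-\Psi_i(z)|\le C\beta^2\ell^{-1}\,\mathbb E_u\operatorname{tr}(\varrho_iV_i^2),$$
where $\varrho_i$ does not depend on $S_i$. The right side is at most $C\varepsilon^6/\ell^3$, and its mean is at most $C\ell/(\varepsilon^2n)$. The Efron–Stein inequality gives $\operatorname{Var}\Psi(z)\le C\varepsilon^4$.

Choose $z_k$ with $\mathbb E\Psi(z_k)=k\varepsilon$, for $1\le k<1/\varepsilon$. By Chebyshev's inequality, all the deviations $|\Psi(z_k)-k\varepsilon|$ are at most $\varepsilon$ with probability at least $1-C\varepsilon$. Since $\Psi$ is monotone, $\sup_z|\Psi-\mathbb E\Psi|\le2\varepsilon$ on this event. Both claims now follow from (3.3). □

## 4. Non-asymptotic validity of the multiplier bootstrap

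Denote
$$D_n=\sqrt n\,N(Q_n-Q_*),\qquad D_u=\sqrt n\,N(Q_u-Q_n).$$

**Theorem 4.1** (Bootstrap validity). *Let $P\in\mathcal P(d,K)$, let $N$ be as in (3.1), and let $\eta$ be given by (A) or (B). With probability at least $1-C\eta^{1/4}$,*
$$\pi\big(\mathcal L(D_n/s),\,\mathcal L_u(D_u/s)\big)\le C\eta^{1/4},$$
*and both laws are within Lévy distance $C\eta^{1/4}$ of $\mathcal L(N(Z)/s)$.*

*Proof.* We may assume $\eta\le c$. Subtract the two expansions of Lemma 3.1. Outside an event of joint probability $C/n$, the variables $D_n/s$ and $D_u/s$ are within $C\eta$ of the two statistics of Lemma 3.3. By Markov's inequality, the conditional probability of this event exceeds $n^{-1/2}$ with probability at most $Cn^{-1/2}$. Since $n^{-1/2}\le\eta\le\varepsilon$, Lemma 3.3 completes the proof. □

**Corollary 4.2** (Spectral confidence sets). *Let $N=\|\cdot\|$ and fix $\gamma\in(0,1)$. Let $z_\gamma$ and $\hat z_\gamma$ be the $\gamma$-quantiles of $\mathcal L(D_n)$ and $\mathcal L_u(D_u)$. Suppose that $d$ and $P$ vary with $n$ so that $\eta\to0$ and $\liminf\sigma>0$. Then*
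$$\hat z_\gamma/z_\gamma\to1\quad\text{in probability}.$$

Thus, for each $\delta>0$, the ball around $Q_n$ of radius $(1+\delta)\hat z_\gamma/\sqrt n$ has asymptotic coverage at least $\gamma$. With $1-\delta$ in place of $1+\delta$, its coverage is at most $\gamma$. The ball gives simultaneous intervals for all eigenvalues and all quadratic forms of $Q_*$.

**Corollary 4.3** (Entrywise bands). *Let $N$ be of the second type in (3.1), with $\sigma_N^2=\max_j\operatorname{Var}\operatorname{tr}(A_j\varphi_1)>0$. With probability at least $1-C\varepsilon$,*
$$\sup_z|\mathbb P\{D_n\le z\}-\mathbb P_u\{D_u\le z\}|\le C\sqrt{s\varepsilon\ell/\sigma_N}.$$
*For $K<K_c$ and $\alpha=0$, the right side is at most $C\sigma_N^{-1/2}(\ell^{12}/n)^{1/16}$.*

Both corollaries are proved in Appendix C.

## 5. The critical dimension

The next theorem shows that the range of dimensions in Theorem 4.1 cannot be enlarged by any power of $d$.

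**Theorem 5.1** (Minimax rate). *For every admissible $\alpha$,*
$$\sup_{P\in\mathcal P(d,K)}\mathbb E\|Q_n-Q_*\|\le C\min\Big\{1,\ d^\alpha\sqrt{\ln(2d)/n}\Big\}.\tag{5.1}$$
*Conversely, let $K>K_c$ and $0<\alpha<\alpha_*(K)$. There are $c,d_0$, depending only on $K$ and $\alpha$, with the following property. For all $d\ge d_0$ and $n\ge1$ there exist $P_0,P_1\in\mathcal P(d,K)$ such that*
$$\mathrm{TV}(P_0^{\otimes n},P_1^{\otimes n})\le\frac14,\qquad|Q_*(P_0)_{11}-Q_*(P_1)_{11}|\ge c\min\Big\{1,\frac{d^\alpha}{\sqrt n}\Big\}.\tag{5.2}$$

The proof is in Appendix D. By Le Cam's two-point argument, (5.2) implies
$$\inf_{\hat q}\sup_{P\in\mathcal P(d,K)}\mathbb E|\hat q-(Q_*)_{11}|\ge c\min\{1,d^\alpha/\sqrt n\}.$$
Also, an interval with coverage $0.9$ under both laws contains both values with $P_0$-probability above $1/2$. When $n\le d^{2\alpha}$, its length is therefore bounded below by a constant with that probability.

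## 6. The case of random graphs

Kroshnin et al. [2021b] represent a graph with Laplacian $L$ by $S=(L+rI)^{-1}$. If $0\preccurlyeq L\preccurlyeq\lambda I$, then after rescaling the law of $S$ belongs to $\mathcal P(d,1+\lambda/r)$.

For the normalized Laplacian $\lambda=2$, so $K<K_c$ whenever $r>1/(3+2\sqrt3)\approx0.155$. Theorem 4.1 then applies with $\alpha=0$ to *every* random graph model, whatever the dependence between edges. It requires only $\ln^4(nd)=o(n)$.

For larger $K$, symmetry is enough. Say that $P$ is a *block model with $B$ communities* if $\{1,\dots,d\}$ splits into $B$ classes and $P$ is invariant under relabelling within classes. Weighted stochastic block models with fixed memberships are examples.

**Lemma 6.1** (Block models). *If $P\in\mathcal P(d,K)$ is a block model with $B$ communities, then $\Lambda\le2M(1+K)^M$, where $M=15B^4$.*

*Proof.* By uniqueness, $Q_*$ is invariant under relabelling within classes, and hence so is the law of $G$. Thus $\boldsymbol\xi$ belongs to the algebra of $d^2\times d^2$ matrices whose entries are constant on the orbits of index quadruples. An orbit is determined by four class labels and one of $15$ patterns of equalities, so this algebra has dimension at most $M$.

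The self-adjoint map $\boldsymbol\xi$ therefore has at most $M$ distinct eigenvalues $\lambda_j$, all at least $1/2$. Since $\prod_j(\boldsymbol I-\boldsymbol\xi/\lambda_j)=0$, telescoping gives
$$\boldsymbol\xi^{-1}=\sum_j\lambda_j^{-1}\prod_{i<j}(\boldsymbol I-\boldsymbol\xi/\lambda_i).$$
It remains to use $\|\boldsymbol\xi X\|\le\frac K2\|X\|$. □

So for fixed $K$ and $B$, case (B) of Theorem 4.1 validates the bootstrap as soon as $\ell^8=o(n)$.

## Appendix A: The critical exponent

*Proof of Lemma 2.2.* **Part 1.** Fix $W=W(G)$ and $a\in\mathbb R$. The inequality $\langle y,Wh\rangle\ge a$ holds for all pairs in (2.1) if and only if $\|e^{-tW}\|_{\ell^p\to\ell^p}\le e^{-ta}$ for all $t\ge0$. In one direction, use $\|(I+tW)h\|_p\ge1+ta$ and $e^{-tW}=\lim_k(I+tW/k)^{-k}$. In the other, differentiate $\langle y,e^{-tW}h\rangle\le e^{-ta}$ at $t=0$.

By the Riesz convexity theorem, the best $a$ is a concave function of $\alpha$. Hence so is the infimum $\omega(\cdot,K)$. For $p=2$ we have $\omega=1/2$, because $g_jg_k/(g_j+g_k)\ge1/2$. By concavity, $\omega(\alpha,K)\ge0$ implies $\omega>0$ on $(\alpha,1/2]$. Both claims about the sign follow.

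**Part 2.** For $p=\infty$, the vector $y$ is a convex combination of vectors $h_je_j$ with $|h_j|=1$. Thus
$$\langle y,Wh\rangle\ge\min_j\Big(W_{jj}-\sum_{k\ne j}W_{jk}\Big)=\min_j\big(2W_{jj}-G_{jj}/2\big).$$
Here $W_{jj}=\iint\frac{xx'}{x+x'}\,d\mu(x)\,d\mu(x')$, where $\mu$ is the spectral measure of $G$ at $e_j$. Its mean is $g=G_{jj}$. The kernel is concave in each variable, so the integral is smallest when $\mu$ is the law on $\{1,K\}$ with mean $g$. This gives
$$2W_{jj}-\frac g2\ \ge\ \frac g2-\frac{(K-g)(g-1)}{K+1}\ \ge\ w(K)\stackrel{\rm def}{=}\frac{14K-K^2-1}{16(K+1)},$$
with equality in the last step at $g=(K+1)/4$. The number $w(K)$ is positive for $1\le K<K_c$, zero at $K_c$, and negative beyond. So $\alpha_*=0$ for $K\le K_c$, and $0$ is admissible for $K<K_c$.

Now let $G$ be a $2\times2$ matrix with eigenvalues $1,K$ and $G_{11}=g$. Take $h=(1,-\rho)$ with $0<\rho<1$. The two-point computation above gives $2W_{12}=(K-g)(g-1)/(K+1)$, and so
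$$2\sum_jh_j^{\langle p-1\rangle}(Wh)_j=g+\rho^p(K+1-g)-(1+\rho)(1+\rho^{p-1})\frac{(K-g)(g-1)}{K+1}.\tag{A.1}$$
Let $K>K_c$ and $g=(K+1)/4$. As $p\to\infty$ and then $\rho\to1$, (A.1) tends to $2w(K)<0$. Hence $\alpha_*>0$.

**Part 3.** For finite $p$ put $f_j=h_j^{\langle p/2\rangle}$ and $\theta=1-2\alpha$. Then $\|f\|_2=1$, and by the symmetry of $W$,
$$\langle y,Wh\rangle=\sum_{f_jf_k\ne0}W_{jk}f_jf_k\cosh\big(\theta\ln|f_j/f_k|\big).$$
Since $\cosh(\theta x)-1\le\theta^2\cosh x$, this is at least
$$\langle f,Wf\rangle-\frac{\theta^2}2\sum_{j,k}W_{jk}(f_j^2+f_k^2)\ge\frac{1-\theta^2K}2.$$
This proves the first inequality.

For the second we may assume that $K$ is large. In (A.1) take $\rho=1/2$, $t=\rho^{p/2}$ and $g=1+(K-1)t/(1+t)$. Use $(K-1)^2/(K+1)\ge K-3$. For $2<p\le4$, (A.1) is then at most
$$(1+t)^2-\frac{(K-3)t}{(1+t)^2}\big(\rho^{1/2}-\rho^{(p-1)/2}\big)^2\le4-c(K-3)(p-2)^2.$$
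This is negative for $p=2+CK^{-1/2}$. □

## Appendix B: Linearization

We use two published inequalities.

The first is Theorem A.1 by Chen et al. [2012], combined with symmetrization. For independent centred $M_i\in\mathbb H(d)$ and $q\ge\max\{2,\ln d\}$,
$$\Big(\mathbb E\Big\|\sum_iM_i\Big\|^q\Big)^{1/q}\le C\sqrt q\,\Big\|\sum_i\mathbb EM_i^2\Big\|^{1/2}+Cq\Big(\mathbb E\max_i\|M_i\|^q\Big)^{1/q}.\tag{B.1}$$

The second is due to Ricard and Xu [2016]; see also Proposition 4.3 by Huang et al. [2022]. Write $[M]_q=(\mathbb E\|M\|_q^q)^{1/q}$. For matrix martingale differences $M_i$ and $q\ge2$,
$$\Big[\sum_iM_i\Big]_q^2\le(q-1)\sum_i[M_i]_q^2.\tag{B.2}$$

Put $B_u=n^{-1}\sum_iu_i\psi_i=\boldsymbol\xi^{-1}Y_u$. For Lemma 3.1 it suffices to show that $\|X_u-B_u\|\le Cs\eta/\sqrt n$. The condition $\eta\le c$ allows us to assume that $n$ is large. By Chebyshev's inequality, with probability at least $1-C/n$,
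$$\tfrac12\le\bar u\le2,\qquad n^{-1}\sum_iu_i^2\le C.\tag{B.3}$$
Both arguments below also apply to $u_i\equiv1$.

### B.1. Proof of Lemma 3.1 in case (A)

Use (B.1) with $q=\ell$. Note that $(\mathbb E\max_i(1+u_i)^q)^{1/q}\le C\ell$, and that $\|\mathbb E\psi_1^2\|\le\sigma^2$ because $Q_*\succcurlyeq I$. Let $\mathcal J\subset\{1,\dots,n\}$ and let $B\in\mathbb H(d)$ be fixed. By (3.2), the $L_q$-norms of
$$\|Y_u\|,\qquad\Big\|\frac1n\sum_{j\in\mathcal J}u_j\psi_j\Big\|,\qquad\Big\|\frac1n\sum_{i\in\mathcal J}(u_i\boldsymbol H_{G_i}-\boldsymbol\xi)B\Big\|$$
are at most $C\sqrt{\ell/n}$, $Cs\sqrt{\ell/n}$ and $C\|B\|\sqrt{\ell/n}$, respectively.

Now write
$$\boldsymbol\xi_uB_u-Y_u=\frac1{n^2}\sum_{i,j}(u_i\boldsymbol H_{G_i}-\boldsymbol\xi)(u_j\psi_j).$$
On (B.3), the terms with $i=j$ contribute at most $Cd^\alpha/n$ in Schatten $p$-norm, since $\|\psi_i\|_p\le Cd^\alpha$ by (2.3).

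The sum over $i\ne j$ equals four times the average, over all subsets $\mathcal J$, of the sums over $i\in\mathcal J$ and $j\notin\mathcal J$. Condition on the variables outside $\mathcal J$, and apply the third bound above and then the second. The operator norm of the off-diagonal part has $L_q$-norm at most $Cs\ell/n$.

By Markov's inequality and $\|\cdot\|_p\le d^\alpha\|\cdot\|$, with probability at least $1-C/n$,
$$\|Y_u\|_p\le Cd^\alpha\sqrt{\ell/n},\qquad\|B_u\|\le Cs\sqrt{\ell/n},\qquad\|\boldsymbol\xi_uB_u-Y_u\|_p\le Csd^\alpha\ell/n.$$
Lemma 2.3 applies and gives
$$\|X_u-B_u\|\le Cd^\alpha\sqrt{\ell/n}\,\big(\|B_u\|+\|X_u-B_u\|\big)+Csd^\alpha\ell/n.$$
For $\eta\le c$ this yields $\|X_u-B_u\|\le Csd^\alpha\ell/n\le Cs\eta/\sqrt n$. □

### B.2. Proof of Lemma 3.1 in case (B)

Here we have no useful bound on $\boldsymbol\xi_u^{-1}$ in the operator norm. We instead build an approximate solution from a von Mises expansion of order $k=\lceil\ell\rceil$. Its residual is so small that stability in the Frobenius norm suffices. Giordano et al. [2019] study related expansions of fixed order.

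**Step 1: the formal series.** For complex $X$ with $\|X\|<1$, the Neumann series gives
$$\Phi_G(X)=G+\sum_{r\ge1}\Phi_{G,r}(X,\dots,X).$$
Each $r$-linear map $\Phi_{G,r}$ has norm at most $\frac2\pi\int\|R_\tau\|\,d\tau\le K$.

Let $\Pi$ be the law of $G$. Put $\Delta_i=u_i\delta_{G_i}-\Pi$ and $\Delta=n^{-1}\sum_i\Delta_i$, and define
$$\Theta(t,X)=\int(\Phi_G(X)-Q_*)\,d(\Pi+t\Delta)(G).$$
The barycenter equation is $\Theta(1,X)=0$. The equation $\Theta(t,X)=0$ is equivalent to
$$X=\boldsymbol\xi^{-1}\Big[\sum_{r\ge2}\int\Phi_{G,r}(X,\dots,X)\,d\Pi+t\int(\Phi_G(X)-Q_*)\,d\Delta\Big].$$
Matching powers of $t$ gives a formal solution $\sum_{j\ge1}t^jX_j$ with Hermitian coefficients and $X_1=B_u$.

By induction, $X_j=\int m_j\,d\Delta^{\otimes j}$ for a deterministic matrix-valued kernel $m_j$. The same induction bounds $\sup\|m_j\|$ by the $j$-th coefficient of the series $x(t)$ that solves
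$$x=A\,\frac{x^2+t}{1-x},\qquad x(0)=0,\qquad A=2K\Lambda.$$
The factor $2$ accounts for non-Hermitian arguments of $\boldsymbol\xi^{-1}$. This equation is $x=At+(A+1)x^2$. The Catalan numbers therefore give
$$\sup\|m_j\|\le4^{j-1}A^j(A+1)^{j-1}\le\Lambda^{-1}(C\Lambda^2)^j.$$

**Step 2: size of the coefficients.** Let $q=k$, and expand
$$X_j=n^{-j}\sum_{i_1,\dots,i_j}\int m_j\,d\Delta_{i_1}\cdots d\Delta_{i_j}.$$
The total variation of $\Delta_i$ is at most $1+u_i$, and $d^{1/q}\le e$. By Hölder's inequality, each integral has $[\cdot]_q$-norm at most $e(Cqj)^j\sup\|m_j\|$.

Classify the tuples by their pattern of equal indices and by the relative order of the indices that occur once. There are at most $j^j$ classes. Consider a class with $a$ single indices and $b$ repeated ones, so that $a+2b\le j$. Fix the values of the repeated indices, in at most $n^b$ ways.

Each term is centred in the variable attached to any single index, given all other variables. Grouping the terms by their largest single index thus produces a martingale. Apply (B.2), then fix that index and repeat with the next largest. After $a$ steps, the sum is bounded by $(qn)^{a/2}$ times the bound for one term. Since $b+a/2\le j/2$,
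$$[X_j]_q\le e\Lambda^{-1}\big(C\Lambda^2j^2q^{3/2}/\sqrt n\big)^j.$$
By Markov's inequality, with probability at least $1-ke^{-2q}\ge1-1/n$,
$$\|X_j\|\le\Lambda^{-1}(\vartheta j^2)^j\quad\text{for all }j\le k,\qquad\vartheta=C\Lambda^2\ell^{3/2}/\sqrt n.\tag{B.4}$$
For $\eta\le c$ we have $\vartheta k^2\le1/32$.

**Step 3: the residual.** Work on (B.3) and (B.4). Put $\tilde X(t)=\sum_{j\le k}t^jX_j$. For complex $|t|\le8$ we have $\|\tilde X(t)\|\le1/3$. Thus $\Theta(t,\tilde X(t))$ is holomorphic and bounded by $C$ on this disc. It has a zero of order at least $k+1$ at the origin, so the Schwarz lemma gives
$$\|\Theta(1,\tilde X(1))\|\le C8^{-k}\le C(nd)^{-2}.$$

Let $\tilde Q=Q_*^{1/2}(I+\tilde X(1))Q_*^{1/2}$. By Lemma 2.1,
$$\Big\|\frac1n\sum_iu_i(T_{\tilde Q}^{S_i}-I)\Big\|_2\le C/n^2.$$
The spectrum of each $\tilde QS_i$ lies in $[1/4,4K^2]$. Apply Lemma 2.3 to the matrices $2S_i$, with $Q_0=2\tilde Q$, with $p=2$, and with $4K$ in place of $K$. It gives $\|Q_u-\tilde Q\|\le C/n^2$. Finally,
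$$\|X_u-B_u\|\le\frac C{n^2}+\frac{\vartheta^2}\Lambda\sum_{j\ge2}j^432^{2-j}\le\frac{C\Lambda^3\ell^3}n\le\frac{C\eta}{\sqrt n}.\qquad\square$$

## Appendix C: Gaussian approximation and bootstrap validity

*Proof of Lemma 3.2.* We first show that for $k\ge2$ and $t_i\ge0$ with $\sum_it_i=1$,
$$|\operatorname{tr}(\varrho^{t_1}X\cdots\varrho^{t_k}X)|\le\|X\|^{k-2}\operatorname{tr}(\varrho X^2).\tag{C.1}$$
Similar interpolation inequalities are used by Brailovskaya and van Handel [2024]. Add arbitrary imaginary parts to the exponents and take the supremum over them. By the three-lines theorem, the result is log-convex on the simplex, so it suffices to consider a vertex. There the expression is $|\operatorname{tr}(\varrho U_1X\cdots U_kX)|$, with unitaries $U_i$ that commute with $\varrho$. It is at most $\|\varrho^{1/2}X\|_2\|X\|^{k-2}\|X\varrho^{1/2}\|_2$, which proves (C.1).

Let $y=\operatorname{tr}e^{\beta(A+X)}/\operatorname{tr}e^{\beta A}\in[e^{-b},e^b]$. The Dyson series and (C.1) give $y=1+y_1+y_2+y_3$, where $y_1$ is linear in $X$, $y_2$ is quadratic, and
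$$|y_1|\le\sqrt v\le b,\qquad|y_2|\le v/2,\qquad|y_3|\le bve^b.$$
It follows that $|(y-1)^2-y_1^2|+|y-1|^3\le Cbve^{Cb}$.

Now $f_z(A+X)=h(y)$, where $h(y)=\chi(z_0+\ell^{-1}\ln y)$ and $z_0$ does not depend on $X$. We have $|h^{(j)}(y)|\le Cy^{-j}/\ell$ for $j=1,2,3$. Taylor's formula at $y=1$ proves the lemma, with $F_1=h'(1)y_1$ and $F_2=h'(1)y_2+h''(1)y_1^2/2$. □

*Proof of Corollary 4.2.* Let $z(\cdot)$ be the quantile function of $\|Z\|/\sigma$. Choose a unit vector $x$ with $\mathbb E|Zx|^2=\sigma^2$. Then $|Zx|^2/\sigma^2=\sum_i\lambda_ig_i^2$, with independent standard Gaussians $g_i$, $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. By Chernoff's bound,
$$\mathbb P\{\|Z\|\le t\sigma\}\le\sqrt e\prod_i(1+\lambda_i/t^2)^{-1/2}\le\sqrt e\,t.$$
Hence $z(\gamma)\ge\gamma/\sqrt e$.

Since $\operatorname{Var}\langle x,Zx\rangle\le\sigma^2$ for all unit $x$, the variable $\|Z\|/\sigma$ is a $1$-Lipschitz function of a standard Gaussian vector. By Gaussian isoperimetry, $z(\cdot)$ is Lipschitz near $\gamma$, with a constant depending only on $\gamma$. As $s/\sigma$ is bounded, Theorem 4.1 shows that $z_\gamma/\sigma$ and $\hat z_\gamma/\sigma$ both equal $z(\gamma)+O(\varepsilon)$ with probability tending to one. □

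*Proof of Corollary 4.3.* By Theorem 4.1 it suffices to bound $\mathbb P\{z<N(Z)\le z+\delta\}$ for $\delta=Cs\varepsilon$. We may assume $\delta\ell\le\sigma_N$. Put $z_0=\sqrt{\delta\ell\sigma_N}$.

For $z\le z_0$, the coordinate of largest variance gives the bound $(z_0+\delta)/\sigma_N$.

For $z>z_0$, the coordinates with standard deviation below $a=z_0/(2\sqrt\ell)$ all stay below $z_0$ in modulus, except with probability $2me^{-2\ell}\le1/n$. To the others we apply Nazarov's inequality [Chernozhukov et al., 2017, Lemma A.1]. It states that a maximum of at most $2m$ centred jointly Gaussian variables, with standard deviations at least $a$, falls in a given interval of length $\delta$ with probability at most $C\delta\sqrt{\ln(2m)}/a$. Here this is at most $C\delta\ell/z_0$.

In both cases we obtain $C\sqrt{\delta\ell/\sigma_N}$. This also dominates $\varepsilon$ and $1/n$, because $\sigma_N\le s$. For $\alpha=0$ we have $s\le C$ and $\varepsilon=\ell^{1/2}n^{-1/8}$, which gives the last claim. □

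## Appendix D: The minimax rate

### D.1. Proof of the upper bound (5.1)

On $\mathcal P(d,K)$ we have $S_i\preccurlyeq K^2I$, and so $Q_n\preccurlyeq K^2I$ by the fixed-point equation. Let $Y=n^{-1}\sum_i(G_i-Q_*)$. Lemma 2.3, together with this trivial bound, gives
$$\|Q_n-Q_*\|\le C\min\{1,\|Y\|_p\}.$$
By (B.2) with $q=2+\ln d$, we have $\mathbb E\|Y\|_p\le d^\alpha[Y]_q\le Cd^\alpha\sqrt{\ln(2d)/n}$. □

### D.2. Proof of the lower bound (5.2)

Here $p=1/\alpha\in(2,\infty)$, and all constants depend only on $K$ and $\alpha$.

**Step 1: the building block.** Since $\omega(\alpha,K)<0$, there are a $J\times J$ matrix $G_0$ with $I\preccurlyeq G_0\preccurlyeq KI$ and a vector $h\in[-1,1]^J$ such that, with $W=W(G_0)$,
$$c_0\stackrel{\rm def}{=}-\sum_jh_j^{\langle p-1\rangle}(Wh)_j>0.$$
This condition is open, and the set $\{(-\rho)^r:r=0,1,\dots\}$ becomes dense in $[-1,1]$ as $\rho\uparrow1$. So we may assume that the spectrum of $G_0$ lies in $(1,K)$, and that $h_j=(-\rho)^{r_j}$ for some $\rho\in(0,1)$ and integers $r_j\ge0$. Put $L=\max_jr_j$ and $\mu=\rho^{-p}$.

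For a sequence $x=(x_r)_{r\ge0}$ let $x^{(k)}=(x_{k+r_j})_{j\le J}$. Given numbers $b_r>0$, consider the equations
$$\sum_{j:\,r_j\le r}\mu^{r-r_j}\big[\Phi_{G_0}(\operatorname{diag}x^{(r-r_j)})-G_0\big]_{jj}+b_r\mu^r\big((1+x_r)^{-1/2}-1\big)=0,\qquad r\ge0.\tag{D.1}$$
In Step 4 they become the barycenter equation.

**Step 2: a decaying solution of the linearized system.** For $b_r=2c_0$, the linear part of (D.1) at $x=0$ is $-Ax$, where
$$(Ax)_r=\sum_{j:\,r_j\le r}\mu^{r-r_j}(Wx^{(r-r_j)})_j+c_0\mu^rx_r.$$
The matrix $A$ is symmetric and banded. Its quadratic form is
$$\sum_{k\ge0}\mu^k\langle x^{(k)},Wx^{(k)}\rangle+c_0\sum_r\mu^rx_r^2.$$
Hence the matrix $(\mu^{-(r+r')/2}A_{rr'})$ is bounded on $\ell^2$ and bounded below by $c_0$. In particular, it is invertible.

Let $y_r=(-\rho)^r$. Then $y^{(k)}=(-\rho)^kh$ and $\mu^{-r_j}=|h_j|^p$. So for $r\ge L$,
$$(Ay)_r=\mu^ry_r\Big(\sum_jh_j^{\langle p-1\rangle}(Wh)_j+c_0\Big)=0.$$
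Since $Ay$ has finite support, there is a sequence $y'$ with $Ay'=Ay$ and $\sum_r\mu^r(y'_r)^2<\infty$. As $p>2$, we have $y'_r=O(\rho^{pr/2})=o(\rho^r)$. Thus $x^0=y-y'$ satisfies $Ax^0=0$, and for some $r_0\ge1$,
$$\rho^r/2\le|x^0_r|\le2\rho^r\qquad(r\ge r_0).$$

**Step 3: an exact solution.** For small $\delta>0$ set $x_r=\delta x^0_r$ for $r\ge r_0$, and $b_r=2c_0$ for $r<r_0$. Regard the first $r_0$ equations of (D.1) as equations for $x_0,\dots,x_{r_0-1}$. Their Jacobian at the origin is minus a principal submatrix of $A$, and is therefore invertible. The implicit function theorem gives a solution with $x_r=\delta x^0_r+O(\delta^2)$.

For $r\ge r_0$, the left side of (D.1) with $b_r=2c_0$ is now $O(\delta^2\mu^r\rho^{2r})$, uniformly in $r$. This follows from Lemma 2.1, because $(Ax)_r$ vanishes for $r\ge r_0+L$ and is $O(\delta^2)$ otherwise. The coefficient of $b_r$ has modulus at least $c\delta\mu^r\rho^r$. So the $r$-th equation is solved exactly by some $b_r=2c_0+O(\delta)$.

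For all sufficiently small $\delta$ we have obtained a solution of (D.1) with
$$c_0\le b_r\le3c_0,\qquad|x_r|\le C\delta\rho^r,\qquad|x_{r_0}|\ge c\delta.\tag{D.2}$$

**Step 4: the random matrix.** Let $g=(K+1)/2$ and $\kappa=(K-1)/8$. Fix a large constant $\lambda$ and an integer $R\ge r_0$. For $0\le r\le R+L$ define
$$a_r=\sum_{j:\,0\le r-r_j\le R}\lambda\mu^{r-r_j},\qquad d_r=\lceil a_r+\lambda b_r\mu^r/g\rceil,\qquad f_r=d_r-a_r,\qquad g_r=\lambda b_r\mu^r/f_r.$$
For large $\lambda$ we have $f_r\ge J$, $f_r\ge cd_r$ and $|g_r-g|\le\kappa$. Split the coordinates into layers of sizes $d_0,\dots,d_{R+L}$. Build a block-diagonal random matrix $G$ by the following independent choices.

1. For each $0\le k\le R$, take $\lfloor\lambda\mu^k\rfloor$ or $\lceil\lambda\mu^k\rceil$ copies of $G_0$, so that the expected number is $\lambda\mu^k$. Place them on disjoint coordinates, with the $j$-th coordinate of each copy in layer $k+r_j$. This uses at most $a_r+J\le d_r$ coordinates of layer $r$, and leaves $f_r$ of them free on average.
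2. On the free coordinates of layer $r$, put the scalar $g_r$ if $r\le R$. If $r>R$, put $g_r+\kappa\zeta_r$, where $\zeta_r$ is a random sign with mean $t_r$.
3. Conjugate by a uniformly random signed permutation of each layer.

The spectrum of $G$ lies in a fixed compact subset of $(1,K)$. Let $X=\bigoplus_rx_rI_{d_r}$, and write $\mathbb E_t$ for the expectation when the signs have means $t=(t_r)$. Put $Q^0=\mathbb E_0G$. By the third choice, $Q^0$ and $\mathbb E_t\Phi_G(X)$ are block diagonal and scalar on each layer.

Consider the matrix $\mathbb E_0\Phi_G(X)-Q^0$. Its trace over a layer $r\le R$ is $\lambda$ times the left side of (D.1), so it vanishes on that layer. On a layer $r>R$ it is $O(\delta\rho^R)$ by (D.2), because the blocks that meet this layer involve only layers beyond $R-L$.

Changing the mean of $\zeta_r$ from $0$ to $t_r$ adds $\kappa t_r(f_r/d_r)(1+x_r)^{-1/2}$ to $\mathbb E\Phi_G(X)$ on layer $r$, and changes nothing else. Therefore we can choose $|t_r|\le C\delta\rho^R$ such that
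$$\mathbb E_t\Phi_G(X)=Q^0.\tag{D.3}$$

**Step 5: the two laws.** Let $S=(Q^0)^{-1/2}G^2(Q^0)^{-1/2}$. Let $P_0$ and $P_1$ be its laws under the means $0$ and $t$. By Lemma 2.1 and (D.3),
$$Q_*(P_0)=Q^0,\qquad Q_*(P_1)=(Q^0)^{1/2}(I+X)(Q^0)^{1/2}.$$
The spectra of $Q_*(P_0)S$ and $Q_*(P_1)S$ are those of $G^2$ and $(I+X)G^2$. For small $\delta$ both lie in $[1,K^2]$, so both laws satisfy the required conditioning bound. Number the coordinates so that the first belongs to layer $r_0$. By (D.2), the $(1,1)$ entries of the two barycenters differ by at least $c\delta$.

The total dimension is at most $C\mu^R$. Given a large $d$, take the largest $R$ with $C\mu^R\le d$, and pad $S$ with an identity block. Then $\rho^R=\mu^{-\alpha R}\le Cd^{-\alpha}$.

The two laws differ only through $L$ signs. Hence
$$\mathrm{KL}(P_1\|P_0)\le\sum_rt_r^2\le C\delta^2d^{-2\alpha}.$$
Take $\delta=c\min\{1,d^\alpha/\sqrt n\}$. Pinsker's inequality then gives (5.2). □
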